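# A reweighted sampling algorithm with inertial extrapolation for generalized split common fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gebrie and Bedane proved strong convergence, without a rate, for an inertial method that evaluates all $m$ demimetric constraints of a split problem in every iteration. We add on average $m$ sampled evaluations per iteration. Under their hypotheses, strong convergence persists for every outcome. With anchor weights $1/(n+1)$, an average of the iterates has expected *convexified* residual $O(n^{-3/2}\log^2m+(mn)^{-1/2})$, whereas the worst case of the original method is at least of order $n^{-1/2}$. Under a multiplier condition, a variant without parameter sequences obeys the same bound in norm. No randomized method with bounded queries and the same budget improves either worst-case bound by more than a factor $O(\log^2m)$. For the ordinary residual of general demimetric mappings, $n^{-1/2}$ cannot be beaten. For strict pseudocontractions and $m\ge\varepsilon^{-4}$, we bring its expectation down to $\varepsilon$ with $O(m\varepsilon^{-2/3})$ evaluations, which is optimal.

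## 1. Introduction

The split common fixed point problem goes back to Censor and Segal [1]. Given real Hilbert spaces $H_1,H_2$, a bounded linear operator $A:H_1\to H_2$, and mappings $U,T$ with fixed point sets $F(U),F(T)$, it asks for
$$x\in F(U)\quad\text{with}\quad Ax\in F(T).$$
Their iteration $x_{n+1}=U(x_n-\tau A^*(I-T)Ax_n)$ needs a bound on $\|A\|$. For metric projections, López et al. [2] avoided this by a self-adaptive step size.

Following Takahashi [3], a mapping $S$ with $F(S)\ne\emptyset$ is *$\eta$-demimetric*, where $\eta<1$, if
$$\langle x-v,x-Sx\rangle\ge\tfrac{1-\eta}{2}\|x-Sx\|^2\qquad\text{for all $x$ and all }v\in F(S).\tag{1}$$
For such mappings, Gebrie and Bedane [4] studied the generalized split common fixed point problem (GSCFP):
$$\text{find }x\in\bigcap_{i=1}^NF(U_i)\quad\text{with}\quad A_kx\in\bigcap_{j=1}^MF(T_j),\qquad k=1,\dots,R.\tag{2}$$
It has $m=N+MR$ constraints. Each iteration of their method evaluates all of them, takes a self-adaptive step based on the largest residuals, and moves towards an anchor $u$. Their Theorem 1 states that the iterates converge strongly to the solution nearest to $u$.

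For large $m$ this sweep is expensive, and nearly all the information it produces is discarded. Kolobov, Reich and Zalas [5] restrict the search for the largest residual to blocks, and Madariaga [7] randomizes the best approximation method of Haugazeau [6]. Rates for Haugazeau and Halpern iterations under error bounds are given in [8, 9].

The best dependence on $m$ known to us comes from convex optimization. Minimizing the maximum of $m$ Lipschitz convex functions to accuracy $\varepsilon$ requires $\Omega(m\varepsilon^{-2/3}+\varepsilon^{-2})$ evaluations (Carmon et al. [10]), and this many suffice up to polylogarithmic factors (Asi et al. [11]). These methods use values and subgradients of the convex functions. They do not apply to (2) in general, because the residual of a demimetric mapping need not be convex or even continuous.

This paper has two aims. The first is to extend Theorem 1 of [4] to a method with the rate
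$$\gamma(n)=\min_{q\in\mathbb N}\Big(\frac{q^2}{n^{3/2}}+\frac{m^{2/q}}{\sqrt{mn}}\Big)\le\frac{4\log^2m}{n^{3/2}}+\frac{e^2}{\sqrt{mn}},\tag{3}$$
at an expected cost of $2m$ evaluations per iteration. The inequality follows by taking $q=\lceil\log m\rceil$. With no further assumption on the mappings, this rate bounds the expectation of a convexified residual, which is the ordinary residual in the case of projections (Theorem 1). Under a multiplier condition, a second algorithm converges in norm at this rate (Theorem 2). Neither algorithm needs operator norms, a distance bound or a target accuracy.

The second aim is to show that little more is possible (Theorem 3). The rate (3) is optimal up to $O(\log^2m)$. It is optimal up to a constant if $n\ge\sqrt m\log^2m$, and also if $n\le m^{1/2-s}$ for a fixed $s>0$. For consistent convex inequalities, this removes the logarithmic factors of [11] in these ranges. By comparison, the worst case of the method of [4] is at least of order $n^{-1/2}$.

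Several tools are borrowed. The inner steps are of Haugazeau type [6, 7], and their number is geometrically distributed as in Lei and Jordan [14]. Reweighting violated constraints is Clarkson's idea [12], and our update has the Soft-Bayes form [13]. Averaging with reciprocal step lengths recalls Monteiro and Svaiter [15]. The main new step is Lemma 5: reweighting leaves each constraint only a few exceptional iterates, and these can be exchanged for their neighbours inside an average.

Section 2 collects preliminary facts. Section 3 presents the algorithms, and Section 4 analyses them. Section 5 gives applications, and Section 6 proves the lower bounds.

## 2. Preliminary

Let $P_C$ be the metric projection onto a nonempty closed convex set $C$. Put
$$W(w,v)=\{x:\langle w-v,x-v\rangle\le0\}.$$
Then $C\subset W(w,P_Cw)$, and
$$\|x-w\|^2\ge\|v-w\|^2+\|x-v\|^2\qquad(x\in W(w,v)).\tag{4}$$

**Definition 1.** Let $S$ be a self-mapping of a Hilbert space and $V=I-S$.

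(a) $V$ is *demiclosed at $0$* if $x_n\rightharpoonup x$ and $Vx_n\to0$ imply $Vx=0$.

(b) $S$ is *directed* if it is $(-1)$-demimetric.

(c) $S$ is an *$\eta$-strict pseudocontraction*, $\eta<1$, if $\langle Vx-Vy,x-y\rangle\ge\frac{1-\eta}2\|Vx-Vy\|^2$ for all $x,y$.

Property (c) implies (a), and it implies (1) when $F(S)\neq\emptyset$. It covers nonexpansive mappings ($\eta=0$) and resolvents of maximal monotone operators ($\eta=-1$).

**Lemma 1** ([16]). Let $\Phi_n\ge0$ satisfy $\Phi_{n+1}\le(1-\alpha_n)\Phi_n+\alpha_n\chi_n$, where $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\limsup\chi_n\le0$. Then $\Phi_n\to0$.

The next lemma is the classical one-sided maximal inequality.

**Lemma 2.** Let $b_1,\dots,b_L\ge0$ and $h_n=\max_{l\le n}(b_l+\dots+b_n)/(n-l+1)$. For $t>0$, at most $t^{-1}\sum b_l$ indices satisfy $h_n>t$.

**Proof.** Take the largest such $n$, and an interval $[l,n]$ on which the mean exceeds $t$. Repeat with the indices below $l$. The resulting intervals are disjoint, cover all the indices in question, and have total length at most $t^{-1}\sum b_l$. □

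## 3. Proposed method

We keep the assumptions of [4] throughout.

- (A1) Each $U_i:H_1\to H_1$ is $\eta_i$-demimetric, with $I-U_i$ demiclosed at $0$.
- (A2) Each $T_j:H_2\to H_2$ is $\beta_j$-demimetric, with $I-T_j$ demiclosed at $0$.
- (A3) Each $A_k:H_1\to H_2$ is bounded and linear.
- (A4) The solution set $\Gamma$ of (2) is nonempty.

Fix $0<\delta\le\min_{i,j}\{1-\eta_i,1-\beta_j\}$, and let $a=\max\{1,\|A_1\|,\dots,\|A_R\|\}$. Index the $m$ constraints by $\lambda\in\Lambda$. Write $(B_\lambda,S_\lambda)=(I,U_i)$ for $\lambda=i$, and $(B_\lambda,S_\lambda)=(A_k,T_j)$ for $\lambda=(j,k)$. Set
$$r_\lambda(x)=\|(I-S_\lambda)B_\lambda x\|,\qquad g_\lambda(x)=B_\lambda^*(I-S_\lambda)B_\lambda x,\qquad r=\max_\lambda r_\lambda,$$
$$\Gamma_\lambda=\{x:r_\lambda(x)=0\},\qquad E_\lambda(x)=\{v:\langle g_\lambda(x),x-v\rangle\ge\tfrac\delta2r_\lambda(x)^2\}.$$
An *evaluation* is one application of one $S_\lambda$.

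By (1), $\Gamma_\lambda=\bigcap_xE_\lambda(x)$, so $\Gamma_\lambda$ is closed and convex. Since $\|g_\lambda\|\le ar_\lambda$,
$$r_\lambda(x)\le\frac{2a}{\delta}\|x-v\|\qquad(v\in E_\lambda(x)).\tag{5}$$
Demiclosedness and the weak continuity of $B_\lambda$ give
$$x_n\rightharpoonup x,\quad r_\lambda(x_n)\to0\quad\Longrightarrow\quad x\in\Gamma_\lambda.\tag{6}$$

Fix $u\in H_1$ and put $p=P_\Gamma u$. For the analysis only, fix a positive $D\ge\|u-p\|$, and let $X$ be the closed ball with centre $p$ and radius $3D$.

**Definition 2.** Let $\hat r_\lambda$ be the supremum of all convex $a$-Lipschitz functions on $H_1$ that are at most $r_\lambda$ on $X$. The *convexified residual* is $\hat r=\max_\lambda\hat r_\lambda$.

**Lemma 3.** The function $\hat r_\lambda$ is convex and $a$-Lipschitz, and $0\le\hat r_\lambda(x)\le a\|x-p\|$. A point $x\in X$ solves (2) if and only if $\hat r(x)=0$. If $r_\lambda$ is convex and $a$-Lipschitz, then $\hat r_\lambda\ge r_\lambda$, with equality on $X$.

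**Proof.** The zero function is admissible in Definition 2, and every admissible function is at most $0$ at $p$. All the claims follow, except that $\hat r_\lambda(x)>0$ for $x\in X\setminus\Gamma_\lambda$.

For such an $x$, choose a continuous affine $\varphi$ with $\varphi(x)>0$ and $\varphi<0$ on $\Gamma_\lambda$. By (6), $r_\lambda$ has a positive infimum on the weakly compact set $X\cap\{\varphi\ge0\}$. Hence a small positive multiple of $\varphi$ is admissible. □

**The sampling routine.** Fix $K\ge0$. The routine $\mathcal S(w,v_0,\pi)$ takes a probability vector $\pi$ on $\Lambda$ and two points with $\Gamma\subset W(w,v_0)$. It draws $\lambda_0,\lambda_1,\dots$ from $\pi$, and an integer $J\geq0$ with
$$\mathbb P(J=l)=\frac1{K+1}\Big(\frac K{K+1}\Big)^l,$$
all independently. It computes
$$v_{l+1}=P_{W(w,v_0)\cap W(w,v_l)\cap E_{\lambda_l}(v_l)}\,w\qquad(0\le l<J)\tag{7}$$
and returns $v_J$. Note that $\mathbb EJ=K$.

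**The weights.** Both algorithms evaluate all constraints at one point $z_n$ in iteration $n$. Divide the iterations into epochs $I_L=\{L,\dots,2L-1\}$, $L=1,2,4,\dots$. At the start of each epoch, reset $\pi_L$ to the uniform distribution. For $n\in I_L$ put, with $0/0=1$,
$$\bar r_n=\sum_\lambda\pi_n(\lambda)r_\lambda(z_n),\qquad \xi_n(\lambda)=\frac{\log m}{L}\,\frac{r_\lambda(z_n)}{\bar r_n},\qquad \pi_{n+1}(\lambda)=\pi_n(\lambda)\frac{1+\xi_n(\lambda)}{1+(\log m)/L}.\tag{8}$$
The result is again a positive probability vector.

**Algorithm 1.** Choose $x_0,x_1\in H_1$ and nonnegative parameters $\alpha_n,\theta_n,\rho_n$. For $n=1,2,\dots$:

**STEP 1.** Put $w_n=x_n+\theta_n(x_n-x_{n-1})$ and $z_n=\mathcal S(w_n,w_n,\pi_n)$.

**STEP 2.** Compute all $r_\lambda(z_n)$ and update the weights. Let $i_n$ maximize $r_i(z_n)$, and let $(j_n,k_n)$ maximize $r_{(j,k)}(z_n)$. Put
$$e_n=r_{i_n}(z_n)^2+r_{(j_n,k_n)}(z_n)^2,\qquad y_n=g_{i_n}(z_n)+g_{(j_n,k_n)}(z_n).$$

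**STEP 3.** Put $s_n=z_n-\rho_ne_ny_n/\|y_n\|^2$, or $s_n=z_n$ if $y_n=0$. Set
$$x_{n+1}=\alpha_nu+(1-\alpha_n)s_n.$$

For $K=0$ this is the non-stopping form of Algorithm 1 of [4]. The next variant needs no parameter sequences.

**Algorithm 2.** Put $x_1=u$. For $n=1,2,\dots$:

**STEP 1.** Put $z_n=\mathcal S(u,x_n,\pi_n)$.

**STEP 2.** Compute all $r_\lambda(z_n)$, update the weights, and let $\lambda$ maximize $r_\lambda(z_n)$.

**STEP 3.** Set $x_{n+1}=P_{W(u,z_n)\cap E_\lambda(z_n)}u$.

Ties are broken by a fixed rule. The numbers $\alpha_n,\rho_n$ are deterministic, while $\theta_n$ may be a function of the earlier iterates. Thus each iterate takes countably many values, and no question of measurability arises.

**The averaged output.** For $L\ge4$ and $n\in I_L$, let
$$b_n=\|z_n-z_{n-1}\|+\sqrt m\,\bar r_n,\qquad h_n=\max_{L\le l\le n}\frac{b_l+\dots+b_n}{n-l+1},$$
where the first term of $b_n$ is omitted for $n=L$. Define
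$$\bar z_L=\frac1\Omega\sum_{n=3L/2}^{2L-1}\frac{z_n}{h_n},\qquad\Omega=\sum_{n=3L/2}^{2L-1}\frac1{h_n}.\tag{9}$$
If one of these $h_n$ vanishes, then $z_n\in\Gamma$, and we take $\bar z_L=z_n$.

**Remark 1.** An iteration uses $m+K$ evaluations on average. Each step (7) also needs one product with $B_\lambda$, one with $B_\lambda^*$, and a quadratic program in at most three variables. Our cost statements count evaluations only. Since $h_n$ depends only on the past, (9) can be accumulated without storing the iterates.

## 4. Convergence analysis

**Lemma 4.** The routine is well defined. Its output $z$ and the number $\Delta=\|z-w\|^2-\|v_0-w\|^2$ satisfy $\Gamma\subset W(w,z)$, $\|z-v_0\|^2\le\Delta$, and
$$K\,\mathbb E\Big(\sum_\lambda\pi(\lambda)r_\lambda(z)\Big)^2\le\frac{4a^2}{\delta^2}\,\mathbb E\Delta.\tag{10}$$

**Proof.** Continue (7) for all $l$, independently of $J$. By induction, the set in (7) contains $\Gamma$, and hence $\Gamma\subset W(w,v_{l+1})$. Since $z\in W(w,v_0)$, inequality (4) gives $\|z-v_0\|^2\le\Delta$. By (5) and (4),
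$$\sum_{l<J}r_{\lambda_l}(v_l)^2\le\frac{4a^2}{\delta^2}\sum_{l<J}\|v_{l+1}-v_l\|^2\le\frac{4a^2}{\delta^2}\Delta.$$
Now $\lambda_l$ is independent of $v_l$, and $\mathbb P(J>l)=K\,\mathbb P(J=l)$. So the expectation of the left side is
$$\sum_l\mathbb P(J>l)\,\mathbb E\sum_\lambda\pi(\lambda)r_\lambda(v_l)^2=K\,\mathbb E\sum_\lambda\pi(\lambda)r_\lambda(z)^2.$$
Jensen's inequality gives (10). □

The following lemma is deterministic. Put $\Theta_L=(\sum_{n\in I_L}b_n^2)^{1/2}$.

**Lemma 5.** Let $q$ be an integer with $1\le q\le L/4$. For every $\lambda\in\Lambda$ there are weights $\sigma_n\ge0$, $n\in I_L$, with sum $1$, such that
$$\Big\|\bar z_L-\sum\sigma_nz_n\Big\|\le\frac{32q^2}{L^{3/2}}\Theta_L,\qquad\sum\sigma_nr_\lambda(z_n)\le\frac{96\,m^{2/q}}{\sqrt{mL}}\Theta_L.\tag{11}$$
Consequently, if $L\geq4$ and $z_n\in X$ for all $n\in I_L$, then
$$\hat r(\bar z_L)\le96\,a\,\gamma(L)\Big(\Theta_L+\max_{n\in I_L}\|z_n-p\|\Big).\tag{12}$$

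**Proof.** If some $h_n$ in (9) vanishes, take $\sigma_n=1$ for the index chosen there. Otherwise let $\Sigma=\sum_{I_L}b_n\le\sqrt L\,\Theta_L$. By Lemma 2, at most $L/4$ indices have $h_n>4\Sigma/L$. So at least $L/4$ terms of $\Omega$ are at least $L/(4\Sigma)$, and
$$1/\Omega\le16\,\Theta_LL^{-3/2}.\tag{13}$$

Fix $\lambda$ and write $\xi_n=\xi_n(\lambda)$. The weight of $\lambda$ starts at $1/m$, and it is at most $1$ after $L$ updates (8). Hence
$$\sum_{n\in I_L}\log(1+\xi_n)\le\log m+L\log\Big(1+\frac{\log m}L\Big)\le2\log m.$$
Call $n$ *exceptional* if $1+\xi_n>m^{2/q}$, and *ordinary* otherwise. Fewer than $q$ indices are exceptional. For ordinary $n$ we have
$$\xi_n\le(1+\xi_n)\log(1+\xi_n)\le m^{2/q}\log(1+\xi_n).$$
With $Y=2m^{2/q}\log m$, it follows that
$$\sum_{n\text{ ordinary}}\xi_n\le Y,\qquad\xi_n\le Y/q\quad\text{for each ordinary }n.\tag{14}$$

Assign an ordinary index $n'$ to each $n$ occurring in (9). If $n$ is ordinary, put $n'=n$, so that $b_{n'}\le h_n$. If $n$ is exceptional, consider $\{n-2q+1,\dots,n\}\subset I_L$. This window has more than $q$ ordinary indices, and its $b_l$ sum to at most $2qh_n$. It therefore contains an ordinary $n'$ with
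$$b_{n'}\le2h_n,\qquad\|z_n-z_{n'}\|\le2qh_n.$$
Obtain $\sigma$ by moving the weight $1/(\Omega h_n)$ from each $n$ to $n'$. Then
$$\Big\|\bar z_L-\sum\sigma_nz_n\Big\|\le\frac{2q^2}\Omega.$$
By (8), $r_\lambda(z_l)\le L\xi_lb_l/(\sqrt m\log m)$ for all $l\in I_L$. Using (14), we get
$$\sum\sigma_nr_\lambda(z_n)\le\frac{L}{\Omega\sqrt m\log m}\Big(Y+q\cdot\frac{2Y}q\Big)=\frac{6Lm^{2/q}}{\Omega\sqrt m}.$$
Now (13) gives (11).

For (12), let $q$ attain the minimum in $\gamma(L)$. If $q\le L/4$, use (11) and
$$\hat r_\lambda(\bar z_L)\le a\Big\|\bar z_L-\sum\sigma_nz_n\Big\|+\sum\sigma_nr_\lambda(z_n).$$
If $q>L/4$, then $\gamma(L)\ge1/8$, and $\hat r(\bar z_L)\le a\|\bar z_L-p\|$ suffices. □

**Theorem 1.** Assume (A1)–(A4), and let the parameters of Algorithm 1 satisfy

- (C1) $0<\alpha_n<1$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C2) $\epsilon_n:=\theta_n\|x_n-x_{n-1}\|/\alpha_n\to0$ for every outcome;
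- (C3) $0<\rho_n<\delta$ and $\kappa:=\inf_n\rho_n(\delta-\rho_n)>0$.

(i) For every $K\ge0$ and every outcome, $x_n$ converges strongly to $p=P_\Gamma u$.

(ii) Suppose that $K=m$ and $\alpha_n\le1/(n+1)$, and that the constant $D$ also bounds $\|x_1-p\|$ and all $\epsilon_n$. Then
$$\mathbb E\,\hat r(\bar z_L)\le CD\gamma(L)\qquad(L=4,8,16,\dots),\tag{15}$$
where $C$ depends only on $a,\delta,\kappa$.

The case $K=0$ of (i) is Theorem 1 of [4].

**Proof.** Below, $c$ and $C$ denote positive constants depending only on $a,\delta,\kappa$. By (1),
$$\langle y_n,z_n-p\rangle\ge\tfrac\delta2e_n.$$
In particular, $y_n=0$ forces $e_n=0$. Also $\|y_n\|^2\le2a^2e_n$ and $e_n\ge r(z_n)^2$. Hence
$$\|s_n-p\|^2\le\|z_n-p\|^2-\frac{\delta-\rho_n}{\rho_n}\|s_n-z_n\|^2,\qquad\|s_n-z_n\|\ge\frac{\rho_n}{\sqrt2\,a}r(z_n).$$
Lemma 4 and (4) give $\|z_n-p\|^2\le\|w_n-p\|^2-\|z_n-w_n\|^2$. With $d_n=\|z_n-w_n\|+\|s_n-z_n\|$, condition (C3) therefore yields
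$$\|s_n-p\|^2\le\|w_n-p\|^2-cd_n^2,\qquad r(z_n)\le Cd_n.\tag{16}$$

(i) Fix an outcome, and enlarge $D$ so that it bounds $\|x_1-p\|$ and all $\epsilon_n$. Since $\|w_n-x_n\|=\alpha_n\epsilon_n$,
$$\|x_{n+1}-p\|\le(1-\alpha_n)\|x_n-p\|+2D\alpha_n.$$
Thus $\|x_n-p\|\le2D$ and $w_n,z_n,s_n\in X$. Put $\Phi_n=\|x_n-p\|^2$. Then $\|w_n-p\|^2\le\Phi_n+5D\alpha_n\epsilon_n$, and
$$\Phi_{n+1}\le(1-\alpha_n)\|s_n-p\|^2+2\alpha_n\langle u-p,x_{n+1}-p\rangle\le(1-\alpha_n)\Phi_n+\alpha_n\chi_n,\tag{17}$$
where
$$\chi_n=2\langle u-p,x_{n+1}-p\rangle+5D\epsilon_n-c(1-\alpha_n)d_n^2/\alpha_n.$$
The first two terms of $\chi_n$ sum to at most $9D^2$.

Suppose that $\chi_n\ge t>0$ along a subsequence. Along it, $d_n\to0$, so $r(z_n)\to0$ and $x_{n+1}-z_n\to0$. By (6), along a further subsequence $x_{n+1}$ converges weakly to some $v\in\Gamma$. Since $\langle u-p,v-p\rangle\le0$, this contradicts $\chi_n\ge t$. So $\limsup\chi_n\le0$, and Lemma 1 gives $\Phi_n\to0$.

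(ii) Now $\alpha_n\le1/2$ and $\sum_{I_L}\alpha_n\le1$. Summing (17) gives
$$\tfrac c2\sum_{n\in I_L}d_n^2\le13D^2.$$
For $n,n+1\in I_L$, the triangle inequality through $s_n,x_{n+1},w_{n+1}$ gives
$$\|z_{n+1}-z_n\|\le d_n+d_{n+1}+5D/L.$$
Applying (10) conditionally on the past gives $m\,\mathbb E\bar r_n^2\le C\,\mathbb Ed_n^2$. Therefore
$$\mathbb E\Theta_L^2\le CD^2,\tag{18}$$
and (15) follows from (12). □

For a rate in norm we use one more assumption. Corollary 1 shows that, for projections, it follows from the existence of Lagrange multipliers.

- (A5) There is $\mu>0$ such that $\langle u-p,x-p\rangle\le\mu\,\hat r(x)$ for all $x\in X$.

**Theorem 2.** Assume (A1)–(A4), and run Algorithm 2 with $K=m$. Then $x_n\to p$ strongly for every outcome, and (15) holds. If (A5) also holds, then
$$\big(\mathbb E\|x_n-p\|^2\big)^{1/2}\le C\mu\,\gamma(n)\qquad(n\ge1).\tag{19}$$
The constants depend only on $a$ and $\delta$.

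**Proof.** By induction and Lemma 4, $\Gamma\subset W(u,x_n)\cap W(u,z_n)$, so the algorithm is well defined. Put
$$G_n=\|p-u\|^2-\|x_n-u\|^2,\qquad\Delta_n=\|z_n-u\|^2-\|x_n-u\|^2\ge\|z_n-x_n\|^2.$$
By (4),
$$\max\{\|x_n-p\|^2,\|z_n-p\|^2\}\le G_n\le D^2,\qquad G_n-G_{n+1}\ge\Delta_n+\|x_{n+1}-z_n\|^2.\tag{20}$$
Hence $x_{n+1}-z_n\to0$, and $r(z_n)\to0$ by (5). By (6), all weak cluster points of $(z_n)$ lie in $\Gamma$. Since $\|z_n-u\|\le\|p-u\|$, they all equal $p$, and
$$\|z_n-p\|^2\le2\langle u-p,z_n-p\rangle\to0.$$
Thus $x_n\to p$.

By (20) and (10), $\mathbb E\Theta_L^2\le C\,\mathbb EG_L$. This proves (18), and by (12) it gives
$$\mathbb E\,\hat r(\bar z_L)\le C\gamma(L)(\mathbb EG_L)^{1/2}.\tag{21}$$
In particular, (15) holds.

Now assume (A5). Since $\|\bar z_L-u\|\le\max_{I_L}\|z_n-u\|\le\|x_{2L}-u\|$,
$$G_{2L}\le\|p-u\|^2-\|\bar z_L-u\|^2\le2\langle u-p,\bar z_L-p\rangle\le2\mu\,\hat r(\bar z_L).$$
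Put $\phi_L=(\mathbb EG_L)^{1/2}/(\mu\gamma(L))$. By (21) and $\gamma(L)^2\le8\gamma(2L)^2$, we have $\phi_{2L}^2\le16C\phi_L$ for $L\ge4$.

Taking $x=u$ in (A5) gives $\|u-p\|\le a\mu$. Hence $\phi_L\le8a$ for $L=1,2,4$. By induction, $\phi_L\le\max\{8a,16C\}$ for every power of two. For $n\in I_L$ we have $\|x_n-p\|^2\le G_L$ and $\gamma(L)\le\sqrt8\,\gamma(n)$, which proves (19). □

**Remark 2.** Let $0<\varepsilon\le1$ and $q\in\mathbb N$. The bounds (15) and (19) reach $\varepsilon D$ and $\varepsilon\mu$, respectively, after an expected
$$O\big(q^{4/3}m\,\varepsilon^{-2/3}+m^{4/q}\varepsilon^{-2}\big)$$
evaluations. The algorithms do not depend on $q$. Taking $q=\lceil\log m\rceil$ gives $O(m(\log m)^{4/3}\varepsilon^{-2/3}+\varepsilon^{-2})$. If $m\ge\varepsilon^{-4/3-s}$ for a fixed $s>0$, a large fixed $q$ gives $O(m\varepsilon^{-2/3})$.

## 5. Applications

In this section we use either Algorithm 1 under the hypotheses of Theorem 1(ii), or Algorithm 2 with $K=m$. We start with the multiple-set split feasibility problem.

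**Corollary 1.** Let $S_\lambda=P_{C_\lambda}$, where the sets $C_\lambda$ are closed and convex and $\Gamma\ne\emptyset$. Then
$$\mathbb E\max_\lambda\operatorname{dist}(B_\lambda\bar z_L,C_\lambda)\le CD\gamma(L).$$
Suppose also that $u-p=\sum_\lambda B_\lambda^*v_\lambda$, with $v_\lambda$ normal to $C_\lambda$ at $B_\lambda p$. Then Algorithm 2 satisfies (19) for every positive $\mu\ge\sum_\lambda\|v_\lambda\|$.

**Proof.** The function $r_\lambda=\operatorname{dist}(B_\lambda\,\cdot\,,C_\lambda)$ is convex and $a$-Lipschitz, so $\hat r=r$ on $X$. Moreover $\langle v_\lambda,B_\lambda x-B_\lambda p\rangle\le\|v_\lambda\|r_\lambda(x)$. Summing over $\lambda$ gives (A5). □

Similarly, let $S_\lambda$ be a subgradient projection for a convex $1$-Lipschitz function $\varphi_\lambda$. Then $\varphi_\lambda\circ B_\lambda$ is admissible in Definition 2, so (15) bounds the largest violation of the inequalities $\varphi_\lambda(B_\lambda x)\le0$.

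The next result bounds the ordinary residual although it need not be convex. It covers nonexpansive mappings and, through resolvents, the split inclusion problem of [4, Section 5].

**Corollary 2.** Let each $U_i$ be an $\eta_i$-strict pseudocontraction and each $T_j$ a $\beta_j$-strict pseudocontraction, with $\Gamma\neq\emptyset$. Then, for every $q\in\mathbb N$,
$$\mathbb E\,r(\bar z_L)\le CD\big(q^2L^{-3/2}+m^{1/q}(mL)^{-1/4}\big).$$
For $0<\varepsilon\le1$, an expected $O(m(\log m)^{4/3}\varepsilon^{-2/3}+\varepsilon^{-4})$ evaluations therefore give $\mathbb E\,r(\bar z_L)\le\varepsilon D$. If $m\ge\varepsilon^{-4}$, then $O(m\varepsilon^{-2/3})$ suffice.

**Proof.** By (5), $r\le6aD/\delta$ on $X$, so we may assume $q\le L/4$. Fix $\lambda$ and take the weights $\sigma_n$ of Lemma 5. Put
$$\tilde z=\sum\sigma_nz_n,\qquad\tau=\sum\sigma_nr_\lambda(z_n),\qquad V=(I-S_\lambda)B_\lambda.$$
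By Definition 1(c), and because $\sum\sigma_n(z_n-\tilde z)=0$,
$$\frac\delta2\sum\sigma_n\|Vz_n-V\tilde z\|^2\le\sum\sigma_n\langle Vz_n,B_\lambda(z_n-\tilde z)\rangle\le6aD\tau.$$
Thus $r_\lambda(\tilde z)\le\tau+(12aD\tau/\delta)^{1/2}\le C\sqrt{D\tau}$. The function $r_\lambda$ is $(2a/\delta)$-Lipschitz, so (11) gives
$$r_\lambda(\bar z_L)\le Cq^2L^{-3/2}\Theta_L+Cm^{1/q}(mL)^{-1/4}\sqrt{D\Theta_L}.$$
Take the maximum over $\lambda$ and use (18). The two evaluation counts follow with $q=\lceil\log m\rceil$ and $q=24$. □

## 6. Lower bounds

A *test problem* is an instance of (2) with $H_1=H_2=\ell^2$, $M=R=1$, $A_1=T_1=I$ and $N=m-1$ directed mappings, satisfying (A1)–(A4), with $u=0$ and $\|p\|\le1$. We take $a=D=1$ and $\delta=2$.

A *method* is a randomized rule that adaptively chooses pairs $(i,x)$, receives $U_ix$, and finally returns a point $x^*$. Its queries and output must lie in a ball whose radius $\varrho$ does not depend on the test problem. The algorithms of Theorems 1(ii) and 2 are of this kind.

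**Theorem 3.** There is an absolute constant $c>0$ with the following property. Let $m\ge3$ and $n\in\mathbb N$. Consider a method that uses at most $mn$ evaluations in expectation on every test problem. Then each of the following holds on some test problem:

(a) $\mathbb E\,\hat r(x^*)\ge c\,(n^{-3/2}+(mn)^{-1/2})$;

(b) (A5) holds with $\mu=1$, and $\mathbb E\|x^*-p\|\ge c\,(n^{-3/2}+(mn)^{-1/2})$;

(c) all $U_i$ are metric projections, and $\mathbb E\,r(x^*)\ge c\,n^{-3/2}$;

(d) $\mathbb E\,r(x^*)\ge c\,n^{-1/2}$.

Problem 1 below is the classical construction of [17], and Problem 2 adapts the chain of [10] to projections.

**Proof.** Put $Q=3mn$, and stop the method with output $0$ if it asks for more than $Q$ evaluations. This changes the output with probability at most $1/3$. It therefore suffices to give a random test problem on which the stopped method has the stated error with probability at least $2/3$.

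Each problem is built from finitely many half-spaces, one for each of certain directions $f_j$. The directions are drawn independently and uniformly from disjoint sets of $P$ standard basis vectors. Write $x^j=\langle x,f_j\rangle$.

For each problem we specify when a direction is *disclosed*. In the *simulated run*, a query first triggers its disclosures. It is then answered as if the half-spaces with undisclosed directions were absent. Call a query or the output *typical* if $|x^j|\le\zeta$ for every direction undisclosed when that point is chosen.

Points chosen before the disclosure of $f_j$ do not depend on $f_j$, and each has at most $\varrho^2/\zeta^2$ coordinates exceeding $\zeta$ in absolute value. So, for any $\zeta>0$ and large $P$, all points of the simulated run are typical with probability at least $11/12$. In each problem, typical queries receive their true answers. On this event the simulated and true runs therefore coincide.

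**Problem 1.** Let $\nu=2Q$, $t>0$ and $t_j=t(2-j/\nu)$ for $j\le\nu$. Let $U_1$ project $x$ onto the farthest of the half-spaces $\{x^j\ge t_j\}$, taking the lowest index in a tie. Let the other $U_i$ be the identity. Then $U_1$ is directed. The residual $r(x)=\max_j(t_j-x^j)_+$ is convex and $1$-Lipschitz, which gives demiclosedness and $\hat r\ge r$.

The $l$-th query to $U_1$ discloses $f_l$. Take $\zeta<t/(2\nu)$. If that query is typical, then $t_l-x^l>t_j-x^j$ for all $j>l$, so its answer is true. Here $p=\sum t_jf_j$, and
$$\|p\|\le2t\sqrt\nu,\qquad\langle-p,x-p\rangle\le2t\nu\,r(x).$$
At least $Q$ directions remain undisclosed, so a typical output satisfies
$$r(x^*)\ge t/2,\qquad\|x^*-p\|\ge t\sqrt Q/2.$$
The choices $t=1/(2\sqrt\nu)$ and $t=1/(2\nu)$ give the term $(mn)^{-1/2}$ in (a) and (b), respectively.

**Problem 2.** Let $\ell=192n$, $\nu=4\ell$ and $N'=\lfloor N/2\rfloor\ge m/4$. With the convention $x^0=\nu t$, put
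$$Z_j=\{x:x^{j-1}-x^j\le t\},\qquad1\le j\le\nu.$$
Give each $j$ an independent random *owner* $\iota_j$. It is uniform on $\{1,\dots,N'\}$ for odd $j$ and on $\{N'+1,\dots,2N'\}$ for even $j$. Let $U_i$ be the projection onto the intersection of the half-spaces owned by $i$. Their normals are mutually orthogonal, so
$$U_ix-x=\sum_{\iota_j=i}(P_{Z_j}x-x).$$

When exactly $f_1,\dots,f_l$ are disclosed, a query to $U_{\iota_{l+1}}$ discloses $f_{l+1}$. Take $\zeta=t/2$. A typical query lies in $Z_j$ for all $j\ge l+2$, so its answer is true.

Before $f_j$ is disclosed, the simulated answers do not involve $\iota_j$. Hence $f_j$ is disclosed within $s$ queries after $f_{j-1}$ (after the start, for $j=1$) with probability at most $s/N'$. If $f_\ell$ is disclosed, then at least $\ell/2$ of the first $\ell$ waiting times are at most $2Q/\ell$. By Markov's inequality,
$$\mathbb P(f_\ell\text{ is disclosed})\le\frac{4Q}{\ell N'}\le\frac14.\tag{22}$$
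So with probability at least $2/3$, all points are typical and $f_\ell,\dots,f_\nu$ remain undisclosed.

On this event, the first $\ell$ differences $x^{j-1}-x^j$ of the output sum to at least $(4\ell-\frac12)t$. One of them is at least $3t$, so $\hat r(x^*)\ge r(x^*)\ge t$.

Every solution has $x^j\ge(\nu-j)t$, so $p=t\sum_j(\nu-j)f_j$ and $\|p\|\le t\nu^{3/2}$. The coordinates $\ell\le j\le2\ell$ show that $\|x^*-p\|\ge t\ell^{3/2}$ on the same event. Finally, for every $x$,
$$p^j-x^j=\sum_{l\le j}(x^{l-1}-x^l-t)\le\sqrt2\,j\,r(x),$$
which gives $\langle-p,x-p\rangle\le t\nu^3r(x)$.

Taking $t=\nu^{-3/2}$ proves (c) and gives the term $n^{-3/2}$ in (a). Taking $t=\nu^{-3}$ gives that term in (b). The harder of Problems 1 and 2 then proves (a) and (b).

**Problem 3.** Take $f_1,\dots,f_\ell$ with the owners and disclosure rule of Problem 2. Take further directions $f'_1,\dots,f'_Q$, where $f'_l$ is disclosed by the $l$-th query. Put $t=1/(4\sqrt\ell)$ and $t'=1/(4\sqrt Q)$. Let $\Gamma$ be the intersection of the half-spaces
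$$Z_j=\{x:x^j\ge2t\},\qquad Z'_l=\{x:\langle x,f'_l\rangle\ge2t'\}.$$
Then $\|p\|\le1$. Let $j(x)$ be the first $j$ with $x^j\le t$, and let $l(x)$ be the first $l$ with $\langle x,f_l'\rangle\le t'$. Define $U_ix$ by the first applicable rule:

1. If $j(x)$ exists and is owned by $i$, project onto $Z_{j(x)}$.
2. If $l(x)$ exists, project onto $Z'_{l(x)}$.
3. Otherwise, project onto $\Gamma$.

Each $U_i$ is directed, with $F(U_i)=\Gamma$. The first two rules move $x$ by at least $\zeta:=\min\{t,t'\}$, so $I-U_i$ is demiclosed at $0$.

For a typical query, $l(x)$ exists and its direction is disclosed by the time of the answer. Also $j(x)$ is at most the first undisclosed index, if there is one. If $j(x)$ equals that index, rule 1 applies exactly when the query discloses it. So the answer is true.

By (22), with probability at least $2/3$ all points are typical and $f_\ell$ is undisclosed. Then $j(x^*)$ exists, and its owner has residual at least $t$ at $x^*$. This proves (d). □

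**Remark 3.** The method of [4] evaluates $U_1$ once per iteration. Problem 1 with $Q=n$ shows that its worst-case error after $n$ iterations is at least $cn^{-1/2}$, both in $\hat r$ and in norm under (A5). This holds for every $m$ and for every average of its iterates. It thus needs $\Omega(m\varepsilon^{-2})$ evaluations, in contrast with Remark 2. Part (d) shows that $\hat r$ cannot be replaced by $r$ in (15) without an additional assumption.

## 7. Conclusions

Using the residuals that the method of [4] discards as sampling weights preserves its strong convergence theorem under the same assumptions. For twice the expected number of evaluations per iteration, it gives the rate (3) for the convexified residual. Under (A5), Algorithm 2 attains the same rate in norm.

Two gaps remain. When $n$ is near $\sqrt m$, our upper and lower bounds differ by a factor of at most $O(\log^2m)$. For the ordinary residual of strict pseudocontractions, our bound is shown to be optimal only when $m$ is large relative to $1/\varepsilon$.
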